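# Compression and Stability of Graph-Time Autoencoders for Linear Network Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an autoencoder can compress network time series when the graph is known only up to an error in operator norm. The data follow arbitrary linear dynamics on an undirected graph, errors are worst case, and every autoencoder with a continuous encoder is allowed to compete. We prove that nonlinear architectures gain at most absolute constant factors in latent size and reconstruction error. Suppose that, with $m$ latent variables per node, they reach relative error $\eta+\Delta\epsilon$ on all graphs under graph errors of size $\epsilon$, where $\eta,\Delta>0$. Then a single linear graph-time convolutional autoencoder (GTConvAE) with at most $2m$ latent features per node reaches $5(\eta+\Delta\epsilon)$ on all graphs of all sizes. A companion result holds on each individual graph with a sufficiently dense spectrum.

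We also bound the best possible stability constant from both sides. For coupled oscillators it is proportional to the compression ratio, provided this ratio is at least 13, the target error is at most $1/4$, and the latent width is at least logarithmic in the inverse error. For diffusion, in a high-accuracy regime, it decays exponentially with the latent width, and we find the exact exponent.

## 1 Introduction

Autoencoders for network time series use the graph to decide what may be discarded. If the dynamics and the graph are known exactly, a few snapshots determine an arbitrarily long trajectory. In practice the graph is estimated, and a model that relies on it heavily inherits its errors. The design question is how much compression is compatible with a given tolerance to graph errors, and which architecture attains it.

Sabbaqi, Taormina, Hanjalic and Isufi [1] introduced the GTConvAE, which combines product graph convolutions with temporal downsampling. Their stability bound contains the factor $r^{-L_e/2}$, where $r$ is the downsampling rate and $L_e$ the encoder depth, and they infer that downsampling benefits stability. The bound does not require the model to reconstruct anything, so it leaves the design question open. Related analyses cover graph filters and neural networks [2, 3], graph-time networks [4, 5], and recent forecasting models [6]. The work in [7] compares such bounds across a large family of architectures. All of these are upper bounds for specified models.

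Limits on compression have been studied separately. The work in [8] finds the critical sampling rate of time-vertex signals on a known graph. Topological limits of autoencoders appear in [9, 10] and in the theory of manifold widths [11, 12]. These results do not compare linear and nonlinear models under graph uncertainty. In that setting the data form a union of subspaces, one for each possible graph. On parametric families, nonlinear reduction can be far more efficient than linear reduction [13], because the encoder can identify the parameter from the data.

We make two contributions. First, for linear dynamics and operator-norm perturbations of undirected graphs, we prove that linear filtering matches every continuous encoder up to absolute constants in latent size and worst-case error. This holds on each graph with a sufficiently dense spectrum (Theorem 1). When the guarantee is required on all graphs, it is attained by one GTConvAE whose coefficients and filter order do not depend on the graph (Theorem 2). Second, we bound the best stability constant of an accurate autoencoder from both sides (Theorem 3). In explicit parameter ranges, this gives its order for oscillators and its exponent for diffusion (Theorems 4 and 5). For oscillators, compression necessarily worsens stability, contrary to the interpretation in [1]. To our knowledge, these are the first lower bounds on the graph stability of autoencoders that hold for every architecture.

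Section 2 sets up the problem, Section 3 states the general results, and Section 4 applies them. Section 5 concludes, and the appendices contain the proofs.

## 2 Graph-Time Autoencoders for Network Dynamics

Let $\mathcal S_N$ be the set of real symmetric $N\times N$ matrices with operator norm $\|S\|\le1$. Its elements are the graph shift operators (GSOs). A time series is a matrix $X=[x_1,\dots,x_T]\in\mathbb R^{N\times T}$, measured in the Frobenius norm. The letter $C$ denotes absolute constants, and logarithms are natural.

### 2.1 Network time series

A *linear dynamics* assigns a subspace $\mathcal V(\lambda)\subseteq\mathbb R^T$ to each graph frequency $\lambda\in[-1,1]$. No regularity in $\lambda$ is assumed. Its trajectories on $S$ are

$$\mathcal X(S)=\operatorname{span}\{v\phi^\top:\ Sv=\lambda v,\ \phi\in\mathcal V(\lambda)\}.\tag{1}$$

This covers the solutions of any recursion $\sum_jp_j(S)x_{t-j}=0$ with polynomials $p_j$. It also covers jointly bandlimited signals and the kernel of any parametric product GSO of [1]. For orthogonal $Q$,

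$$\mathcal X(QSQ^\top)=Q\mathcal X(S),\qquad \mathcal X(S\oplus S')=\mathcal X(S)\oplus\mathcal X(S').\tag{2}$$

A *mode over an interval* $I\subseteq[-1,1]$ is a unit vector of $\mathcal V(\lambda)$ for some $\lambda\in I$.

### 2.2 Encoder and decoder

**General autoencoders** with $k$ latent variables have the form

$$\mathrm{AE}(X,S)=\mathrm{DEC}(\mathrm{ENC}(X,S),S),\qquad \mathrm{ENC}(X,S)\in\mathbb R^k.$$

We require only that $\mathrm{ENC}$ be continuous in $X$. The decoder and the dependence on $S$ are arbitrary. When $k=mN$ for a positive integer $m$, the *compression ratio* is $R=T/m$. For the model of [1] with $F_{L_e}$ latent features, $R=r^{L_e}/F_{L_e}$.

**Spectral autoencoders** act separately on each graph frequency. For a matrix-valued function $A$ and orthonormal eigenvectors $v_n$ of $S$ with eigenvalues $\lambda_n$, write

$$A[S]X=\sum_{n=1}^Nv_nv_n^\top XA(\lambda_n).\tag{3}$$

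This operator has norm at most $\max_n\|A(\lambda_n)\|$. If each $A(\lambda)$ is an orthogonal projection on $\mathbb R^T$, then (3) is a linear autoencoder with $\sum_n\operatorname{rank}A(\lambda_n)$ latent variables.

**Linear GTConvAEs** of order $K$ with $F$ latent features per node are the maps

$$Z=\sum_{j=0}^KS^jXU_j,\qquad \hat X=\sum_{j=0}^KS^jZU_j^\top,\qquad U_j\in\mathbb R^{T\times F}.\tag{4}$$

Appendix A shows that (4) is an instance of the architecture in [1], with identity activations and layer-dependent sampling rates. It uses the Cartesian product with the directed line, two layers on each side, and filters of order less than $K+T$.

### 2.3 Performance criteria

**Definition 1.** *An autoencoder is $\eta$-accurate if $\|\mathrm{AE}(X,S)-X\|_F\le\eta\|X\|_F$ for all $S\in\mathcal S_N$ and $X\in\mathcal X(S)$. It is $\Delta$-stable if, for all $S,\hat S\in\mathcal S_N$ and all $X$,*

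$$\|\mathrm{AE}(X,S)-\mathrm{AE}(X,\hat S)\|_F\le\Delta\|S-\hat S\|\,\|X\|_F.$$

**Definition 2.** *An autoencoder is $(\eta,\Delta)$-robust on $S$ if, for all $\hat S\in\mathcal S_N$ and $X\in\mathcal X(\hat S)$,*

$$\|\mathrm{AE}(X,S)-X\|_F\le\big(\eta+\Delta\|S-\hat S\|\big)\|X\|_F.$$

In Definition 2 the data are generated on $\hat S$, while the model is given $S$. By the triangle inequality, an $\eta$-accurate and $\Delta$-stable autoencoder is $(\eta,\Delta)$-robust on every graph.

## 3 Stability Analysis

The results of this section hold for every linear dynamics.

### 3.1 Optimality of linear filters

Fix $0<\eta\le1$ and $\Delta>0$, and put $J=\lceil40(1+\Delta/\eta)\rceil$. The next two theorems are proved in Appendix A.

**Theorem 1.** *Let $S\in\mathcal S_N$ have at least $JT^2$ eigenvalues, counted with multiplicity, in every open subinterval of $[-1,1]$ of length $1/J$. If some autoencoder with $k$ latent variables is $(\eta,\Delta)$-robust on $S$, then a spectral autoencoder with at most $2k$ latent variables is $(4\eta,4\Delta)$-robust on $S$.*

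For example, the normalized adjacency matrix of a cycle meets the spectral condition once $N\ge CJ^2T^2$.

**Theorem 2.** *Suppose that, for infinitely many $N$, every $S\in\mathcal S_N$ admits an $(\eta,\Delta)$-robust autoencoder with $mN$ latent variables. For an integer $F$ with $m\le F\le T$, let*

$$\kappa=\sqrt{\frac{F+1}{F+1-m}}.$$

*Then there is one linear GTConvAE, with $F$ latent features per node and order $K\le CJ/\sqrt\eta$, that is $(3\kappa\eta,3\kappa\Delta)$-robust on every graph of every size. It is also $CJ$-stable.*

For $F=2m$ the loss is $3\kappa<5$. If $2m>T$, the identity map already uses fewer than $2m$ features. The competitor may be nonlinear, nonlocal, and designed afresh for each graph, whereas the GTConvAE is local and uses the same coefficients everywhere. The constants do not depend on $N$, $T$ or the dynamics, and the perturbation need not be small. Both theorems assert existence and make no claim about training.

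The reason behind them is a symmetry. The possible trajectories are invariant under rotations within the eigenspaces of the nominal graph. On an orbit of these rotations, a continuous encoder can essentially do no better than principal component analysis in each eigenspace. Direct sums of graphs make the set of possible covariances convex, so a minimax argument gives one linear filter for all orbits.

### 3.2 Best stability constant

Let $\Delta^*(m,\eta)$ be the infimum of all $\Delta$ such that, for every $N$, some autoencoder with $mN$ latent variables is $\eta$-accurate and $\Delta$-stable.

We compare it with a quantity that involves no graphs. Consider the lengths $\ell\in[0,2]$ with the following property: over every interval of length at most $\ell$, all modes lie within distance $\gamma$ of a common subspace of dimension at most $m$. Let $\ell(m,\gamma)$ be their supremum, or zero if there are none.

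**Theorem 3.** *Let $m\le T$ and $0<\eta\le1/4$. Then*

$$\frac{\eta}{\ell(2m,4\eta)}\ \le\ \Delta^*(m,\eta)\ \le\ \frac{C}{\ell(m,\eta/2)},\tag{5}$$

*where the lower bound requires $\ell(2m,4\eta)<2$ and $1/0=\infty$. When finite, the upper bound is attained by a linear GTConvAE with $m$ latent features per node.*

The proof is in Appendix B. Stability is thus governed by the width of the band of graph frequencies that one temporal basis can serve. The two sides of (5) differ by a factor $C/\eta$ and by constants in the arguments. The stability constant in Theorem 2 carries the same factor $1/\eta$. This gap does not affect the two laws below.

## 4 Case Studies

The proofs for this section are in Appendix C.

### 4.1 Coupled oscillators

Consider $x_{t+1}=Sx_t-x_{t-1}$. With the Laplacian $L=I-S$, this is the discrete wave equation with a restoring force,

$$x_{t+1}-2x_t+x_{t-1}=-(I+L)x_t.$$

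**Theorem 4.** *Let $R=T/m\ge13$.*

*(a) Let $N\ge2T$. For every $S\in\mathcal S_N$ and every autoencoder with $mN$ latent variables, there are $\hat S\in\mathcal S_N$ and a nonzero $X\in\mathcal X(\hat S)$ such that*

$$\|\hat S-S\|\le\frac{51}{R},\qquad \|\mathrm{AE}(X,S)-X\|_F\ge\frac58\|X\|_F.\tag{6}$$

*(b) If $0<\eta\le1/4$ and $m\ge2\log(4/\eta)+2$, then*

$$R/136\le\Delta^*(m,\eta)\le CR.$$

*A linear GTConvAE attains the upper bound.*

On a known graph, two snapshots encode these data exactly. Part (a) shows that, on any graph with $N\ge2T$, a graph error of order $1/R$ defeats every autoencoder with compression ratio $R$.

### 4.2 Diffusion

Now consider $x_{t+1}=Sx_t$, the model used in the stability experiments of [1].

**Theorem 5.** *Put $\Lambda=\dfrac{\pi^2m}{2\log(1/\eta)}$. Along any sequence of parameters with $\eta\to0$, $m/\log^2(1/\eta)\to\infty$ and $\limsup\Lambda/\log T<1$,*

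$$\Delta^*(m,\eta)=T\,e^{-(1+o(1))\Lambda}.\tag{7}$$

In this regime, latent features improve stability exponentially, whereas for oscillators the improvement is only proportional to $1/m$. The lower bound comes from GSOs whose spectrum is concentrated near $1$. It is known that $O(\log T\log(1/\eta))$ temporal features can approximate such trajectories without using the graph [14]. Result (7) gives the cost of using fewer.

### 4.3 Role of the perturbation model

The relative model $\hat S=S+SE+ES$ of [1, 2] satisfies $\|\hat S-S\|\le2\|E\|$, so our upper bounds apply to it whenever $\hat S\in\mathcal S_N$. The next result examines the lower bound under restricted perturbations.

**Proposition 1.** *Consider coupled oscillators.*

*(i) For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. Suppose $R\ge C_\alpha$, $N\ge C_\alpha T$, and at least $\alpha N$ eigenvalues of $S$ have modulus at least $\alpha$. Then every autoencoder with $mN$ latent variables incurs the error in (6) under a relative perturbation with $\|E\|\le C_\alpha/R$.*

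*(ii) Let $R\ge13$, $q=32m$ and $S=S_0\otimes q^{-1}\mathbf 1_q\mathbf 1_q^\top$, where $S_0$ is a GSO with no zero on its diagonal. For every autoencoder with $mN$ latent variables, (6) holds for some $\hat S$ that changes only nonzero entries of $S$.*

*(iii) Suppose all admissible GSOs are supported on a fixed set of $M$ edges, self-loops included. Then an autoencoder with $2M+4N+1$ latent variables reconstructs all their trajectories exactly without using the edge weights.*

By (i), the factor $r^{-L_e/2}$ in [1] must be outweighed by the other factors in any valid bound for a model that reconstructs these data. Parts (ii) and (iii) treat uncertainty in the edge weights alone. The obstruction persists on some graphs of degree $O(m)$. It disappears when $m$ exceeds a constant multiple of the average degree, because the latent space can then hold the weights themselves. Theorem 4(a) therefore does not extend to arbitrary sparse uncertainty.

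## 5 Conclusion

For linear dynamics on undirected graphs with operator-norm uncertainty, linear graph-time convolutional autoencoders are optimal among continuous encoders, up to absolute constants in latent size and in worst-case reconstruction error over all graphs. In the regimes of Section 4, the best stability constant grows linearly with compression for oscillators and decays exponentially with latent width for diffusion. It remains open to close the factor $1/\eta$ in (5) for general dynamics, and to treat directed graphs and nonlinear dynamics.

## References

[1] M. Sabbaqi, R. Taormina, A. Hanjalic, E. Isufi. Graph-time convolutional autoencoders. *Learning on Graphs Conference*, PMLR 198, 2022.

[2] F. Gama, J. Bruna, A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.*, 2020.

[3] R. Levie, E. Isufi, G. Kutyniok. On the transferability of spectral graph filters. *SampTA*, 2019.

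[4] M. Sabbaqi, E. Isufi. Graph-time convolutional neural networks: architecture and theoretical analysis. arXiv:2206.15174.

[5] S. Hadou, C. Kanatsoulis, A. Ribeiro. Space-time graph neural networks. arXiv:2110.02880.

[6] A. Bohra, V. Vijay. ST-GFM: Spectral-temporal graph forecasting with measured perturbation bounds and masked spectral reconstruction. arXiv:2611.03512.

[7] Z. Gao, A. Prorok, E. Isufi. On the trade-off between stability and representational capacity in graph neural networks. arXiv:2312.02372.

[8] H. Sheng, H. Feng, J. Yu, F. Ji, B. Hu. Sampling theory of jointly bandlimited time-vertex graph signals. arXiv:2508.21412.

[9] J. Batson, C. G. Haaf, Y. Kahn, D. A. Roberts. Topological obstructions to autoencoding. arXiv:2102.08380.

[10] M. D. Kvalheim, E. D. Sontag. Why should autoencoders work? *TMLR*, 2024.

[11] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.

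[12] J. W. Siegel. Sharp lower bounds on the manifold widths of Sobolev and Besov spaces. arXiv:2402.04407.

[13] J. S. Hesthaven, B. Peherstorfer, B. Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397.

[14] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.

[15] R. S. Ismagilov. On $n$-dimensional diameters of compacts in a Hilbert space. *Funct. Anal. Appl.*, 1968.

[16] S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, S. Vempala. The price of fair PCA: one extra dimension. *NeurIPS*, 2018.

[17] A. B. Aleksandrov, V. V. Peller. Operator Lipschitz functions. *Russian Math. Surveys*, 2016.

[18] T. Sauer, J. A. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.*, 1991.

## A Optimality proof

We begin with three lemmas, then prove Theorems 1 and 2, and finally verify that (4) is a GTConvAE. For a positive semidefinite matrix $G$, let $\tau_j(G)$ be the sum of its eigenvalues other than the $j$ largest.

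Several ingredients have precedents. Eigenvalue tails bound linear widths in [15], and the Borsuk–Ulam theorem bounds continuous encoders in [11]. Lemma 1 adapts to singular values the device of clipping the vectors of a generic subspace, used for $\ell_q$ balls in [12]. Relaxing and rounding worst-case PCA appears in [16]. Bernstein estimates, dyadic decompositions and $2\times2$ block arguments are standard for operator Lipschitz functions [17].

**Lemma 1.** *Let $\mathcal U_c\subseteq\mathbb R^N$ be mutually orthogonal subspaces, with projections $\Pi_c$ and dimensions $N_c\ge2p_c$. Let $X^0=\sum_c\Pi_cX^0$, and suppose $G_c=(X^0)^\top\Pi_cX^0$ has rank at most $p_c$. Fix $S$ and an autoencoder with $k$ latent variables. Then there are integers $0\le m_c\le p_c$ and an orthogonal $Q$, preserving each $\mathcal U_c$ and equal to the identity on the complement of their sum, such that*

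$$\sum_cm_c(N_c-2p_c)\le k,\qquad \|\mathrm{AE}(QX^0,S)-QX^0\|_F^2\ge\sum_c\tau_{m_c}(G_c).\tag{8}$$

*Proof.* Call $(m_c)$ *good* if it satisfies the first inequality. Let $\mathcal Y=\prod_c\mathbb R^{(N_c-p_c)\times p_c}$. If $\dim\mathcal Y\le k$, then $m_c=p_c$ is good and the claim is trivial. Assume $\dim\mathcal Y>k$.

The tuples with $\operatorname{rank}Y_c=p_c-m_c$ for all $c$ form a cone that is a smooth manifold of codimension $\sum_cm_c(N_c-2p_c+m_c)$. If $(m_c)$ is not good, this codimension is at least $k+1$. A generic subspace $\mathcal L\subseteq\mathcal Y$ of dimension $k+1$ contains no nonzero point of these finitely many cones. Hence every point of the unit sphere $\Sigma$ of $\mathcal L$ has a good tuple of nullities.

There is $s>0$ such that, for every $Y\in\Sigma$, the numbers $m_c(Y)$ of singular values of $Y_c$ below $s$ form a good tuple. Otherwise let $s\to0$ and pass to a convergent subsequence with one fixed bad tuple. The nullities of the limit dominate that tuple and so are bad, a contradiction.

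Define

$$\chi_c(Y)=Y_c\,f(Y_c^\top Y_c),\qquad f(t)=1/\max\{s,\sqrt t\}.$$

The map $\chi_c$ is continuous and odd. Its value is a contraction with $p_c-m_c(Y)$ singular values equal to $1$.

Factor $G_c=H_c^\top H_c$ with $H_c\in\mathbb R^{p_c\times T}$. In a fixed orthonormal basis of $\mathcal U_c$, set

$$X_c(Y)=\begin{bmatrix}\chi_c(Y)\\ \big(I-\chi_c(Y)^\top\chi_c(Y)\big)^{1/2}\end{bmatrix}H_c,$$

and let $X(Y)$ be the sum of these components. Each $X_c(Y)$ has Gram matrix $G_c$, so $X(Y)=QX^0$ for an admissible $Q$.

The Borsuk–Ulam theorem states that a continuous map from a $k$-sphere to $\mathbb R^k$ identifies two antipodal points. Thus $X(Y)$ and $X(-Y)$ have the same code for some $Y\in\Sigma$. For one of them, the reconstruction error is at least half their distance. The lower block is even in $Y$, so

$$\tfrac14\|X(Y)-X(-Y)\|_F^2=\sum_c\operatorname{tr}\big(\chi_c^\top\chi_c\,H_cH_c^\top\big)\ge\sum_c\tau_{m_c(Y)}(G_c).$$

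The inequality holds because $\chi_c^\top\chi_c$ dominates a projection of rank $p_c-m_c(Y)$. $\square$

**Lemma 2.** *Let $J\ge1$ be any integer and $\mu_c=-1+2c/J$. Let $P_0,\dots,P_J$ be orthogonal projections of rank $F$ on $\mathbb R^T$. There are rank-$F$ orthogonal projections $P(\lambda)$ with*

$$I-P(\lambda)\preceq(I-P_c)+(I-P_{c+1})\quad\text{for }\lambda\in[\mu_c,\mu_{c+1}].\tag{9}$$

*For every $\xi\in(0,1]$, some linear GTConvAE with $F$ features and order at most $CJ/\sqrt\xi$ is $CJ$-stable and differs from $P[S]$ by at most $\xi$ in operator norm on every graph.*

*Proof.* Choose principal vectors $u_i$ of the range of $P_c$ and $\cos\theta_i\,u_i+\sin\theta_i\,w_i$ of the range of $P_{c+1}$, with $\theta_i\in[0,\pi/2]$. The $w_i$ with $\theta_i>0$ are orthonormal and orthogonal to all $u_j$. The skew matrix

$$\Omega_c=\sum_{\theta_i>0}\theta_i(w_iu_i^\top-u_iw_i^\top)$$

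has norm at most $\pi/2$, and $e^{\Omega_c}$ maps the first range onto the second.

Fix a smooth $\psi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Starting from an orthonormal basis $U(\mu_0)$ of the range of $P_0$, define successively

$$U(\lambda)=e^{\psi(J(\lambda-\mu_c)/2)\,\Omega_c}\,U(\mu_c)\quad\text{on }[\mu_c,\mu_{c+1}].$$

Extend $U$ by constants outside $[-1,1]$ and put $P=UU^\top$. Then $U$ is smooth and $\|U''\|\le CJ^2$.

In the plane of $u_i$ and $w_i$, the unit normal to the rotating line is $an_0+bn_1$. Here $n_0,n_1$ are its initial and final positions, and $a,b\ge0$. Since $\langle n_0,n_1\rangle=\cos\theta_i\ge0$, we have $a^2+b^2\le1$. By Cauchy–Schwarz,

$$\langle x,an_0+bn_1\rangle^2\le\langle x,n_0\rangle^2+\langle x,n_1\rangle^2.$$

On the orthogonal complement of these planes the three projections coincide. This proves (9).

Next, let $B$ be a matrix polynomial of degree $n$ with $\|B(\lambda)\|\le b$ on $[-2,2]$. We claim that

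$$\|B[S]-B[\hat S]\|\le nb\,\|S-\hat S\|\quad\text{for }S,\hat S\in\mathcal S_N.\tag{10}$$

Take $S'\in\mathcal S_N$, a symmetric $E$ with $\|E\|=1$, and $X,Y$ of unit Frobenius norm. The polynomial $t\mapsto\langle Y,B[S'+tE]X\rangle$ has degree at most $n$ and is bounded by $b$ on $[-1,1]$. Bernstein's inequality bounds its derivative at $0$ by $nb$. Integrating along the segment from $S$ to $\hat S$ gives (10).

By Jackson's theorem, each $f\in C^2[-2,2]$ has a polynomial approximant of degree at most $n$, depending linearly on $f$, with error at most $Cn^{-2}\|f''\|_\infty$. Apply it to the entries of $U$ with $n=2^jJ$. Testing against unit vectors shows that the resulting matrix polynomial $W_j$ is within $C4^{-j}$ of $U$ in operator norm. Hence $A_j=W_jW_j^\top$ is within $C4^{-j}$ of $P$ on $[-2,2]$, and $A_j[S]$ has the form (4).

By (10), the stability constant of $A_0$ is at most $CJ$, and that of $A_{j+1}-A_j$ is at most $CJ2^{-j}$. Every $A_j$ is therefore $CJ$-stable. Take the first $j$ with $C4^{-j}\le\xi$. $\square$

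**Lemma 3.** *Let $\epsilon_0>0$. Suppose that, for graphs of all sizes, $\|A[S]X-X\|_F\le\beta\|X\|_F$ whenever $X\in\mathcal X(\hat S)$ and $\|S-\hat S\|\le\epsilon_0$. Then, for all GSOs $S,\hat S$ and all $X\in\mathcal X(\hat S)$,*

$$\|A[S]X-X\|_F\le\beta\max\{1,\|S-\hat S\|/\epsilon_0\}\,\|X\|_F.$$

*Proof.* Suppose $d=\|S-\hat S\|>\epsilon_0$. Put $a=\epsilon_0/d$, $b=\sqrt{1-a^2}$, and

$$S'=S\oplus\hat S,\qquad Q=\begin{bmatrix}bI&aI\\-aI&bI\end{bmatrix},\qquad X'=Q\begin{bmatrix}0\\X\end{bmatrix}=\begin{bmatrix}aX\\bX\end{bmatrix}.$$

Then $X'\in\mathcal X(QS'Q^\top)$ by (2), and $\|QS'Q^\top-S'\|=\|QS'-S'Q\|=ad=\epsilon_0$. The upper block of $A[S']X'-X'$ is $a(A[S]X-X)$. Its norm is at most $\beta\|X'\|_F=\beta\|X\|_F$. $\square$

**Configurations.**

Let $J$ be as in Section 3.1. Put $\epsilon=\eta/\Delta$, $h=2/J\le\epsilon/20$, and $\mu_c=-1+ch$ for $c=0,\dots,J$. A *configuration* is a triple $(S,\hat S,X)$, of any size, such that:

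- $S$ and $\hat S$ are GSOs, and the spectrum of $S$ lies in the grid $\{\mu_c\}$;
- $\|S-\hat S\|\le\epsilon$;
- $X\in\mathcal X(\hat S)$ and $\|X\|_F\le1$.

Its *profile* is $G=(G_c)_c$, where $G_c=X^\top\Pi_cX$ and $\Pi_c$ projects onto the $\mu_c$-eigenspace of $S$.

The set $\mathcal K$ of profiles is convex: take the direct sum of two configurations and scale their signals by $\sqrt t$ and $\sqrt{1-t}$. We can also *pad* a configuration by adding a summand $(\mu_cI,\mu_cI,0)$. This raises a multiplicity without changing the profile.

For tuples $B$ with $0\preceq B_c\preceq I$, define

$$\mathcal E(B,G)=\sum_c\operatorname{tr}\big((I-B_c)G_c\big).$$

If the $B_c$ are projections, this is the squared error of the filter with response $B_c$ at $\mu_c$. The function $\mathcal E$ is affine in each argument. Sion's minimax theorem therefore gives, for every compact convex set $\mathcal B$ of tuples,

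$$\min_{B\in\mathcal B}\sup_{G\in\mathcal K}\mathcal E(B,G)=\sup_{G\in\mathcal K}\min_{B\in\mathcal B}\mathcal E(B,G).\tag{11}$$

**Proof of Theorem 1.**

*Step 1: realizing a profile in bounded dimension.* Let $(S_1,\hat S_1,X)$ be a configuration with profile $G$. Split $[-1,1]$ into $J$ disjoint intervals of length $h$. The component of $X$ in the spectral subspace of $\hat S_1$ for one interval is $\sum_av_a\phi_a^\top$. Here the $v_a$ form an orthonormal eigenbasis with eigenvalues $\lambda_a$, and $\phi_a\in\mathcal V(\lambda_a)$.

By Carathéodory's theorem for cones,

$$\sum_a\phi_a\phi_a^\top=\sum_at_a^2\phi_a\phi_a^\top$$

with at most $T^2$ nonzero $t_a$. Matrices with equal Gram matrices differ by an orthogonal map. So the component equals $\sum_at_av_a'\phi_a^\top$ for another orthonormal basis $v_a'$ of the same subspace.

Replace $\hat S_1$ on each such subspace by $\sum_a\lambda_av_a'v_a'^\top$. This changes $\hat S_1$ by at most $h$. Now $X$ is a trajectory built from at most $JT^2$ eigenvectors $v_a'$.

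Compress both operators to the span of all $\Pi_cv_a'$ for these eigenvectors. This space is $S_1$-invariant and contains the $v_a'$, which remain eigenvectors of the second operator. We obtain the same profile $G$, with a perturbation of size at most $\epsilon+h$ and with each $\mu_c$ of multiplicity at most $JT^2$.

*Step 2: applying the given autoencoder.* Round the eigenvalues of $S$ to the nearest grid point, with a fixed rule for ties. The result $S^\circ$ satisfies $\|S-S^\circ\|\le h/2$, and its multiplicities are $N_c\ge JT^2\ge10T$.

Pad the realization from Step 1 and conjugate it so that its first operator is $S^\circ$. Call the resulting triple $(S^\circ,\hat S,X^0)$. If an orthogonal $Q$ commutes with $S^\circ$, then $QX^0\in\mathcal X(Q\hat SQ^\top)$ and $\|Q\hat SQ^\top-S\|\le\epsilon+3h/2$. The error on $QX^0$ is thus at most $2.1\eta$.

Lemma 1 with $p_c=T$, together with $N_c\le\frac54(N_c-2T)$, gives integers $m_c$ with

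$$\sum_cN_cm_c\le\tfrac54k,\qquad \sum_c\tau_{m_c}(G_c)\le\tfrac92\eta^2.$$

*Step 3: minimax and rounding.* Let $\mathcal B$ consist of the tuples with $\sum_cN_c\operatorname{tr}B_c\le5k/4$. Projecting onto the top $m_c$ eigenvectors of $G_c$ shows that the right side of (11) is at most $9\eta^2/2$. Let $B$ attain the left side.

Let $P_c$ project onto the eigenvectors of $B_c$ with eigenvalue at least $5/8$. Then

$$\sum_cN_c\operatorname{rank}P_c\le2k,\qquad I-P_c\preceq\tfrac83(I-B_c).$$

Hence $\mathcal E(P,G)\le12\eta^2$ on $\mathcal K$.

Define $A(\lambda)=P_c$ when $\lambda$ rounds to $\mu_c$. On graphs of any size, this filter has relative error at most $\sqrt{12}\,\eta$ under perturbations of size at most $\epsilon-h/2$. We have $\epsilon-h/2\ge0.975\epsilon$ and $\sqrt{12}/0.975<4$. By Lemma 3, the filter is $(4\eta,4\Delta)$-robust. On $S$ it has at most $2k$ latent variables. $\square$

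**Proof of Theorem 2.**

If $F=T$, use the identity. Assume $m\le F<T$.

*Step 1: a bound with the same rank at every frequency.* We claim that

$$\sum_c\tau_m(G_c)\le4\eta^2\quad\text{for all }G\in\mathcal K.\tag{12}$$

Let $\nu_c$ be the $(m+1)$-th largest eigenvalue of $G_c$, and let $\nu=\sum_c\nu_c$. The claim is trivial if $\nu=0$. Otherwise take a large $N$ for which the hypothesis holds. Pad a configuration with profile $G$ to size $N$, with multiplicities

$$N_c=N\nu_c/\nu+O(1),\qquad N_c\ge2T.$$

The given autoencoder has error at most $2\eta$ on every rotation of the signal within the eigenspaces. Lemma 1 yields integers $0\le m_c\le T$ with

$$\sum_cm_c(N_c-2T)\le mN,\qquad \sum_c\tau_{m_c}(G_c)\le4\eta^2.$$

Some tuple $(m_c)$ occurs for infinitely many $N$. Dividing by $N$ and taking the limit gives $\sum_c\nu_c(m_c-m)\le0$.

The ordering of the eigenvalues implies $\tau_m(G_c)\le\tau_j(G_c)+\nu_c(j-m)$ for every $0\le j\le T$. Taking $j=m_c$ and summing proves (12).

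*Step 2: minimax and rounding.* Apply (11) to the tuples with $\operatorname{tr}B_c\le m$ for every $c$. By (12), one of them satisfies $\mathcal E(B,G)\le4\eta^2$ on $\mathcal K$.

Let $P_c$ project onto the top $F$ eigenvectors of $B_c$. The remaining eigenvalues are at most $m/(F+1)$. Therefore $I-P_c\preceq\kappa^2(I-B_c)$, and $\mathcal E(P,G)\le4\kappa^2\eta^2$ on $\mathcal K$.

*Step 3: passing to all graphs.* Take $P(\lambda)$ from Lemma 2. Let $X\in\mathcal X(\hat S)$ have unit norm, and let $\|S-\hat S\|\le\epsilon-h$. Form $S^-$ and $S^+$ by moving each eigenvalue of $S$ to the left and right endpoint, respectively, of a grid interval containing it.

Both $(S^\pm,\hat S,X)$ are configurations. If $G^\pm$ are their profiles, (9) gives

$$\|P[S]X-X\|_F^2\le\mathcal E(P,G^-)+\mathcal E(P,G^+)\le8\kappa^2\eta^2.$$

Since $\epsilon-h\ge0.95\epsilon$, Lemma 3 bounds the relative error for arbitrary $S,\hat S$ by

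$$\sqrt8\,\kappa\max\{\eta,\ \Delta\|S-\hat S\|/0.95\}.$$

Use the GTConvAE of Lemma 2 with $\xi=\eta/10$. Both $\sqrt8+0.1$ and $\sqrt8/0.95$ are less than $3$, so it has all the stated properties. $\square$

**GTConvAE realization.**

Take $S_\diamond=I_T\otimes S+S_T\otimes I_N$. Orient the directed line $S_T$ so that $S_\diamond$ replaces column $x_t$ by $Sx_t+x_{t+1}$, where $x_{T+1}=0$.

The first encoder layer applies $S_\diamond^j$ for $0\le j<T$ and downsamples at rate $T$, keeping the first column. Its features are

$$y_j=\sum_{i\le j}\binom jiS^{j-i}x_{i+1},\qquad\text{so that}\qquad x_{j+1}=\sum_{i\le j}\binom ji(-S)^{j-i}y_i.$$

Only one time instant remains, so the second layer, of rate $1$, is an arbitrary bank of polynomials in $S$. It can therefore output $Z$ in (4).

The first decoder layer computes features $y_0',\dots,y_{T-1}'$ from $Z$ and upsamples at rate $T$, placing them in the last column. The second layer applies $S_\diamond^j$ to feature $j$ and sums. Column $T-i$ of the output is $\sum_{j\ge i}\binom jiS^{j-i}y_j'$. Choosing

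$$y_i'=\sum_{j\ge i}\binom ji(-S)^{j-i}\hat x_{T-j}$$

produces $\hat X$ in (4). All filters have order less than $K+T$.

## B Stability constant proof

Call a family of unit vectors *$\gamma$-separated* if each has distance at least $\gamma>0$ from the span of the others.

**Lemma 4.** *Let $\mathcal U_c$ be mutually orthogonal invariant subspaces of $S\in\mathcal S_N$, of dimensions $N_c$. Suppose the spectrum of $S$ on $\mathcal U_c$ lies in an interval $I_c\subseteq[-1,1]$ of length at most $\ell$, over which there are $p_c\ge1$ modes that are $\gamma$-separated. Assume*

$$D=\sum_cp_c(N_c-2p_c)_+>k.$$

*For every autoencoder with $k$ latent variables there are $\hat S\in\mathcal S_N$ and $X\in\mathcal X(\hat S)$ of unit norm with*

$$\|\hat S-S\|\le\ell,\qquad \|\mathrm{AE}(X,S)-X\|_F\ge\gamma(1-k/D).$$

*Moreover, $\hat S-S$ preserves each $\mathcal U_c$ and vanishes on the complement of their sum.*

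*Proof.* Discard the indices with $N_c\le2p_c$, and put $w_c=p_c(N_c-2p_c)/D$. Denote the modes by $\phi_{c,a}\in\mathcal V(\lambda_{c,a})$. Choose orthonormal $v_{c,a}\in\mathcal U_c$ and set

$$X^0=\sum_c\sqrt{w_c/p_c}\,\sum_{a=1}^{p_c}v_{c,a}\phi_{c,a}^\top.$$

This matrix has unit norm. Modify $S$ on each $\mathcal U_c$ so that $v_{c,a}$ is an eigenvector with eigenvalue $\lambda_{c,a}$ and the spectrum stays in $I_c$. Call the result $\hat S^0$.

For any $Q$ as in Lemma 1, $QX^0$ is a trajectory on $\hat S=Q\hat S^0Q^\top$. On $\mathcal U_c$, both $S$ and $\hat S$ have spectrum in $I_c$, so $\|\hat S-S\|\le\ell$.

Let $\Gamma_c$ be the $p_c\times p_c$ Gram matrix of the modes. The diagonal entries of $\Gamma_c^{-1}$ are the inverse squared distances in the definition of separation. Hence $\operatorname{tr}\Gamma_c^{-1}\le p_c/\gamma^2$. Cauchy–Schwarz gives $(p_c-j)^2\le\tau_j(\Gamma_c)\operatorname{tr}\Gamma_c^{-1}$, and so

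$$\tau_j(G_c)=\frac{w_c}{p_c}\tau_j(\Gamma_c)\ge w_c\gamma^2(1-j/p_c)^2.$$

Lemma 1 supplies integers with $\sum_cw_cm_c/p_c\le k/D$. By Jensen's inequality, the squared error is at least $\gamma^2(1-k/D)^2$. $\square$

**Lower bound in Theorem 3.**

Take $\ell(2m,4\eta)<\ell\le2$. There is an interval $I$ of length at most $\ell$ such that every subspace of dimension at most $2m$ misses some mode over $I$ by more than $4\eta$.

Let $p=2m+1$. The supremum of the volumes spanned by $p$ modes over $I$ is positive. Choose modes attaining at least the fraction $p/(p+1)$ of it. They are $\gamma$-separated with $\gamma=4\eta p/(p+1)$, since otherwise replacing one of them would exceed the supremum.

Apply Lemma 4 to $S=\lambda I_N$ with $\lambda\in I$, and let $N\to\infty$. Every $\Delta$ admissible in the definition of $\Delta^*$ satisfies

$$\eta+\Delta\ell\ge\gamma(1-m/p)=2\eta.$$

Now let $\ell$ decrease to $\ell(2m,4\eta)$.

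**Upper bound in Theorem 3.**

Assume $\ell=\ell(m,\eta/2)>0$ and use the grid with $J=\lceil8/\ell\rceil$. Two adjacent grid intervals have total length at most $\ell/2$. So we can choose $P_c$ of rank $m$ whose range is within $\eta/2$ of all modes over the grid intervals adjacent to $\mu_c$.

By (9), $\|(I-P(\lambda))\phi\|\le\eta\|\phi\|/\sqrt2$ for all $\phi\in\mathcal V(\lambda)$. Thus $P[S]$ is $\eta/\sqrt2$-accurate. Lemma 2 with $\xi=\eta/4$ gives an $\eta$-accurate GTConvAE with stability constant at most $C/\ell$. $\square$

## C Case study proofs

**Coupled oscillators (Theorem 4).**

Write $\lambda=2\cos\omega$ with $\omega\in[\pi/3,2\pi/3]$. Then $\mathcal V(\lambda)$ consists of the sequences $\phi_t=\operatorname{Re}(ae^{i\omega t})$, $t=1,\dots,T$, with $a\in\mathbb C$. Also $1/2\le|d\omega/d\lambda|\le1$.

The sines and cosines with frequencies $2\pi j/T$ in this range are mutually orthogonal. A closed interval of length $\ell$ therefore carries at least

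$$2\lfloor\ell T/(4\pi)\rfloor\tag{13}$$

orthonormal modes. Such modes are $1$-separated.

For (a), divide $[-1,1]$ into $n=\lfloor R/(4\pi)\rfloor\ge1$ equal intervals, and assign each eigenvalue of $S$ to one interval containing it. The length $\ell=2/n$ lies between $8\pi/R$ and $16\pi/R<51/R$. By (13), Lemma 4 applies with $p_c=4m$ and $\gamma=1$. Since $8mn\le2T/\pi\le N/\pi$,

$$D\ge4m(N-8mn)\ge4mN(1-1/\pi).$$

Hence $k/D<3/8$, which proves (6).

For (b), the lower bound follows from $\eta+51\Delta/R\ge5/8$. For the upper bound, put $q=\lfloor m/2\rfloor\ge\log(4/\eta)$ and $\ell=q/(e^2T)$. Over an interval of length at most $\ell$, all temporal frequencies are within $\ell$ of some $\omega_0$.

Expand $e^{i(\omega-\omega_0)t}$ to degree $q-1$. This approximates $\phi$ from the span of $t^j\cos\omega_0t$ and $t^j\sin\omega_0t$, $j<q$, which has dimension at most $m$. The pointwise error is at most $|a|(\ell T)^q/q!\le|a|e^{-q}$. Summing a geometric series gives

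$$\|\phi\|^2\ge\frac{|a|^2}2\Big(T-\frac1{\sin\omega}\Big)\ge\frac{|a|^2T}4.$$

The relative error is at most $2e^{-q}\le\eta/2$. Thus $\ell(m,\eta/2)\ge q/(e^2T)$, and Theorem 3 gives $\Delta^*\le CR$. $\square$

**Diffusion (Theorem 5).**

Put $u=\log(1/\eta)$. The hypotheses give $u\to\infty$, $u=o(\Lambda)$, and eventually $m\le\Lambda^2\le T$. Fix a small $\delta>0$. All estimates below hold sufficiently far along the sequence.

For $|z|<1$, consider the unit sequence $k_z=\sqrt{1-z^2}\,(z^t)_{t\ge0}$. Its distance from the span of $k_{z_1},\dots,k_{z_n}$, for distinct $z_j$, is

$$\prod_j\left|\frac{z-z_j}{1-zz_j}\right|.$$

This classical formula holds because, in the Hardy space $H^2$, the orthogonal complement of that span is $H^2$ multiplied by the Blaschke product with zeros $z_j$. In the coordinate $z=\tanh(s/2)$, the distance is

$$\exp\Big(-\sum_jg(|s-s_j|)\Big),\qquad g(x)=\log\coth(x/2).\tag{14}$$

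The function $g$ is positive and decreasing. The expansion $g(x)=2\sum_{j\text{ odd}}e^{-jx}/j$ gives $\int_0^\infty g=\pi^2/4$.

*Upper bound.* Let $\theta=1-1/T$. The map $(a_t)_{t\ge0}\mapsto(\theta^{-t}a_t)_{0\le t<T}$ has norm at most $e$. It sends $k_{\theta\lambda}$ to a vector spanning $\mathcal V(\lambda)$, of norm at least $\sqrt{1-e^{-2}}$. It therefore increases relative approximation errors by a factor of at most $3$.

Put $\ell=e^{(1-3\delta)\Lambda}/T\le1$, and let $I$ have length at most $\ell$. The derivative $ds/dz=2/(1-z^2)$ is even and convex. So the length of $\theta I$ in the coordinate $s$ is largest for $I=[1-\ell,1]$. It is at most

$$\log(1+\ell T)+\log2\le(1-2\delta)\Lambda.$$

Center on this $s$-interval a set of $m$ points with spacing

$$h=(1-\delta)\Lambda/m=(1-\delta)\pi^2/(2u)\to0.$$

They extend at least $b=\delta\Lambda/3\to\infty$ beyond each end. For every $s$ in the interval,

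$$\sum_jg(|s-s_j|)\ge\frac2h\int_h^bg=\frac{(1-o(1))u}{1-\delta}\ge u+\log6.$$

By (14), all modes over $I$ are within $3\cdot\eta/6$ of a subspace of dimension at most $m$. Theorem 3 gives $\Delta^*\le CTe^{-(1-3\delta)\Lambda}$.

*Lower bound.* Now put $p=\lceil(1+\delta)m\rceil$ and $h=(1+\delta)\Lambda/m$, and take

$$s_j=\log T-\delta\Lambda-jh,\qquad z_j=\tanh(s_j/2),\qquad 0\le j<p.$$

For small $\delta$ we have $s_j\ge\log T-(1+4\delta)\Lambda>0$. Consequently,

$$\frac{e^{\delta\Lambda}}T\le1-z_j\le\ell:=\frac{2e^{(1+4\delta)\Lambda}}T.$$

Since $2\sum_{j\ge1}g(jh)\le\pi^2/(2h)=u/(1+\delta)$, formula (14) shows that the $k_{z_j}$ are $\gamma$-separated with $\gamma=\eta^{1/(1+\delta)}$. Equivalently, for all coefficients $a_j$,

$$\Big\|\sum_ja_jk_{z_j}\Big\|\ge\gamma\max_j|a_j|.$$

The part of $k_{z_j}$ with $t\ge T$ has norm $z_j^T\le\exp(-e^{\delta\Lambda})\le\gamma/(2p)$. After truncation and normalization, we obtain $p$ modes over $[1-\ell,1]$ that are $\gamma/2$-separated.

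Apply Lemma 4 to GSOs with spectrum in this interval, and let $N\to\infty$. This gives

$$\eta+\Delta\ell\ge\frac\gamma2\cdot\frac\delta{1+\delta}\ge2\eta.$$

Hence $\Delta^*\ge\frac12Te^{-(1+4\delta)\Lambda-u}$. Since $u=o(\Lambda)$ and $\delta$ is arbitrarily small, (7) follows. $\square$

**Restricted perturbations (Proposition 1).**

(i) Put $p=2\lceil2m/\alpha\rceil\le6m/\alpha$ and $\ell=2\pi p/T$. For $R$ large enough, $\ell\le1-\alpha$. Cover $\{\alpha\le|\lambda|\le1\}$ by at most $4/\ell$ closed intervals of length $\ell$ contained in this set, and assign each eigenvalue in the set to one of them. By (13), each interval carries $p$ orthonormal modes. For $N\ge6T/\alpha$,

$$D\ge p(\alpha N-4T/\pi)\ge3mN.$$

Lemma 4 gives an error of at least $2/3$.

On each $\mathcal U_c$, the restriction $S_c$ is definite, with sign $\sigma_c$ and $|S_c|\succeq\alpha I$. The symmetric matrix

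$$E_c=\sigma_c\int_0^\infty e^{-t|S_c|}(\hat S_c-S_c)e^{-t|S_c|}\,dt$$

solves $S_cE_c+E_cS_c=\hat S_c-S_c$. Let $E$ be the direct sum of the $E_c$, extended by zero. Then $\|E\|\le\ell/(2\alpha)\le6\pi/(\alpha^2R)$.

(ii) The nodes form $N/q$ blocks of size $q$, and all entries of $S$ within a block are nonzero. Let $\mathcal U_c$ consist of the zero-sum vectors supported on block $c$. It has dimension $q-1$ and lies in the kernel of $S$.

Apply Lemma 4 with $I_c=[-4\pi/R,4\pi/R]$, $p_c=4m$ and $\gamma=1$. Then

$$\frac kD=\frac{q}{4(q-1-8m)}\le\frac8{23}<\frac38.$$

The resulting perturbation is supported within the blocks.

(iii) We use the generic embedding argument of [18]. The trajectories are the image of a polynomial map $X(\cdot)$ on $\mathbb R^d$, where $d=M+2N$ counts the edge weights and two initial snapshots.

Consider the triples $(a,b,W)$ in which $W:\mathbb R^{N\times T}\to\mathbb R^{2d+1}$ is linear, $X(a)\ne X(b)$, and $WX(a)=WX(b)$. They form a manifold whose dimension is one less than that of the space of maps $W$. Its projection onto that space has measure zero. Almost every $W$ is therefore injective on the trajectories. Use such a $W$ as the encoder, and its inverse on the image as the decoder. $\square$
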